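\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\pd}{\partial}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbf P}
\newcommand{\RR}{\mathbb R}
\newcommand{\LL}{\mathcal L}
\newcommand{\TT}{\mathsf T}
\allowdisplaybreaks
\title{\textbf{Small dispersion asymptotics for an SPDE in two space dimensions: sharp sampling thresholds and efficiency}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many observations are needed to estimate the coefficients of a linear parabolic stochastic partial differential equation on the unit square at the rate $\epsilon$ of its small noise, when the initial value is unknown. The local asymptotic minimax risk is given by the Fisher information with an initial time interval removed. For $N$ sampling times and an $M_1\times M_2$ grid with coprime sides, this interval has length
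\[
\tau=\lim\Biggl(\frac{\log\log(1/\epsilon)}{2\pi\theta_2M_1M_2}
+\sqrt{\frac{\log(1/\epsilon)}{2\pi\theta_2M_1M_2N}}\Biggr),
\]
where $\theta_2$ is the diffusivity. The rate $\epsilon$ is attainable if and only if $\tau<1$. Hence the required number of sensors is of order $\log\log(1/\epsilon)$, whereas existing results use more than $\epsilon^{-2}$. On square grids the critical number drops to $(\log\log(1/\epsilon))^{(\ee\log2)/2+o(1)}$.

\begin{center}\textbf{Keywords and phrases}\end{center}
Aliasing, asymptotic efficiency, Blaschke products, linear parabolic stochastic partial differential equations, reaction parameter, small noise, sums of two squares.
\end{abstract}

\section{Introduction}

Parabolic stochastic partial differential equations (SPDEs) describe quantities that diffuse, drift and grow under random forcing, such as sea surface temperature anomalies \cite{PO}. These quantities are recorded by finitely many sensors, and their initial state between the sensors is unknown. It is then natural to ask how many sensors and sampling times are needed to learn the equation.

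We consider the SPDE
\begin{equation}\label{spde}
\dd X_t=\bigl\{\theta_2(\pd_y^2+\pd_z^2)+\theta_1\pd_y+\eta_1\pd_z+\theta_0\bigr\}X_t\,\dd t+\epsilon\,\dd W_t^Q,
\qquad t\in[0,1],
\end{equation}
on $D=(0,1)^2$ with zero boundary values. The dispersion parameter $\epsilon$ is known and small. The parameter $\theta=(\theta_0,\theta_1,\eta_1,\theta_2)$ and the deterministic initial value $X_0$ are unknown. The solution is observed on an $M_1\times M_2$ grid at the times $i/N$. We write $m=M_1M_2$, which is asymptotically the number of sensors.

Estimation of SPDEs from grid data is treated by Bibinger and Trabs \cite{BT} and by Hildebrandt and Trabs \cite{HT}, who also give lower bounds in one space dimension. For other observation schemes, see Huebner and Rozovskii \cite{HR}, Ibragimov and Khasminskii \cite{IK}, Altmeyer et al.\,\cite{ATW} and Pasemann and Rei\ss\ \cite{PR}. Small noise asymptotics with grid data were developed by Kaino and Uchida \cite{KU} and, for \eqref{spde}, by Tonaki et al.\,\cite{TKUa,TKU,TKUc}. In a deterministic one-dimensional setting, Katz et al.\,\cite{KBG} study how unresolved modes affect the recovery of the leading eigenvalues.

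Our starting point is \cite{TKU}, whose purpose is to weaken the balance conditions between $M_1,M_2,N$ and $\epsilon$ under which the reaction parameter $\theta_0$ can be estimated. Its conditions [C4] and [C5] for asymptotic normality imply $m\gg\epsilon^{-2}$ and $N\gg\epsilon^{-1}$. The recent paper \cite{TKUc} also imposes polynomial conditions. These works do not address which conditions are necessary, or what the smallest asymptotic variance is.

The aim of this paper is to answer both questions. We show that the unknown initial value hides each Fourier mode for a certain \emph{blind time}, and that the information arriving after this time can be fully recovered. If $M_1$ and $M_2$ are coprime, the blind time is asymptotically
\begin{equation}\label{tau}
\tau(\epsilon)=\frac{\log L}{2\pi\theta_2m}+\sqrt{\frac{L}{2\pi\theta_2mN}},
\qquad L=\log(1/\epsilon).
\end{equation}
The balance conditions are thus replaced by the single necessary and sufficient condition $\lim\tau(\epsilon)<1$. If $M_1=M_2$, coincidences among the eigenvalues lower the critical number of sensors to $(\log L)^{0.942\ldots+o(1)}$.

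Several tools come from other areas. Cancelling exponentials by prescribing zeros of a transform is the moment method of Fattorini and Russell \cite{FR}. Our filter discretizes a logarithmic potential, as in the constructions of Beurling--Malliavin multipliers \cite{Koosis}. Koike and Laheurte \cite{KL} use the convergence of finite Blaschke products to a pure delay in a control problem. The arithmetic part uses restrictions on the number of prime factors and second moments, in the spirit of Erd\H os and R\'enyi \cite{ER} and Green and Soundararajan \cite{GS}.

Section \ref{sec2} defines and evaluates the blind time, constructs the estimator and states the efficiency bound. Section \ref{sec3} gives an example, and Section \ref{sec4} contains the proofs.

\section{Main results}\label{sec2}
\subsection{Setting and notation}
\begin{enumerate}
\item \textit{Operators.} For $h=(h_0,\dots,h_3)\in\RR^4$, let $\LL_h=h_0+h_1\pd_y+h_2\pd_z+h_3(\pd_y^2+\pd_z^2)$, with formal adjoint $\LL_h^\dagger$. Put $A_\theta=-\LL_\theta$. The parameter space $\Theta\subset\RR^3\times(0,\infty)$ is compact, and $\theta^*$ is an interior point.

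\item \textit{Eigenpairs.} Let $\kappa=\theta_1/\theta_2$, $\eta=\eta_1/\theta_2$ and $\Gamma=-\theta_0/\theta_2+(\kappa^2+\eta^2)/4$. For $l\in\mathbb N^2$, set $s_l=2\sin(\pi l_1y)\sin(\pi l_2z)$ and
\[
e_l^\theta=s_l\,\ee^{-(\kappa y+\eta z)/2},\qquad
v_l^\theta=s_l\,\ee^{(\kappa y+\eta z)/2},\qquad
\lambda_l^\theta=\theta_2(\pi^2|l|^2+\Gamma).
\]
Then $A_\theta e_l^\theta=\lambda_l^\theta e_l^\theta$, and $\{v_l^\theta\}$ is the dual basis for the usual inner product $(\cdot,\cdot)$ of $L^2(D)$. The symbols $A,e_l,v_l,\lambda_l$ refer to $\theta^*$. We assume $\lambda_{1,1}>0$ and write $\|A^\beta f\|^2=\sum_l\lambda_l^{2\beta}(f,v_l)^2$.

\item \textit{Noise.} As in \cite{TKU}, $W^Q=\sum_l\mu_l^{-\alpha/2}e_l^\theta W_l$, where $\mu_l=\pi^2|l|^2+\mu_0>0$ and the $W_l$ are independent Brownian motions. We allow any $\alpha>0$ and take $\alpha,\mu_0$ as known. The solution is
\[
X_t=\ee^{-tA_\theta}X_0+\epsilon\,\Xi_t,\qquad
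\Xi_t=\sum_l\xi_l(t)e_l^\theta,\qquad
\xi_l(t)=\mu_l^{-\alpha/2}\int_0^t\ee^{-\lambda_l^\theta(t-r)}\dd W_l(r).
\]

\item \textit{Initial value.} Let $\mathcal A$ be the space of series $\sum c_ls_l$ with finite norm $\sum|c_l|$. The cosine coefficients of $\ee^{ay}$ are $O(l^{-2})$, so multiplication by $\ee^{ay+bz}$ is a bounded operator on $\mathcal A$ that depends continuously on $(a,b)$. In particular, $\|A^\beta f\|<\infty$ with $\beta>1/2$ implies $f\in\mathcal A$. We fix $X_0^*\in\mathcal A$ and put $u_t=\ee^{-tA}X_0^*$ and $x_l=(X_0^*,v_l)$.

\item \textit{Observations.} We observe $X_{t_i}$, $t_i=i/N$, $0\le i\le N$, at the points $(j_1/M_1,j_2/M_2)\in D$. Let
\[
(f,g)_M=\frac1m\sum_{\rm grid}fg,\qquad [f,g]=\frac1N\sum_{i=1}^N(f_{t_i},g_{t_i})_M .
\]
All limits are taken along a sequence with $\epsilon\to0$, $N\to\infty$ and $M_1\asymp M_2\to\infty$.

\item \textit{Models.} In Model I the unknowns are $\theta_0$ and $X_0$, and we set $d=1$. In Model II they are $\theta$ and $X_0$, and $d=4$. We identify $\RR^d$ with the first $d$ coordinates of $\RR^4$ and define
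\[
U_r=\{(\theta,X_0):\theta\in\Theta,\ \theta-\theta^*\in\RR^d,\ |\theta-\theta^*|+\|X_0-X_0^*\|_{\mathcal A}\le r\}.
\]
A sequence $(\theta^\epsilon,X_0^\epsilon)\in U_{r_\epsilon}$ with $r_\epsilon\to0$ is called a \emph{local sequence}.
\end{enumerate}

\subsection{The blind time}
Fix $k\in\mathbb N^2$, identified with $k_1+\ii k_2$, and let $M_1>k_1$, $M_2>k_2$. Put
\[
\mathcal Z_k=k+2M_1\mathbb Z+2\ii M_2\mathbb Z .
\]
The \emph{aliases} of $k$ are the indices $l=(|\mathrm{Re}\,\zeta|,|\mathrm{Im}\,\zeta|)$ with $\zeta\in\mathcal Z_k\setminus\{k\}$. For an alias, $e_l^\theta=\pm e_k^\theta$ on the grid. Moreover, $(e_k^\theta,v_k^\theta)_M=1$, and $(e_l^\theta,v_k^\theta)_M=0$ if $l$ is neither $k$ nor an alias.

Let $n_1<n_2<\cdots$ be the \emph{distinct} values of $|l|^2$ over the aliases, and let $\nu_j=\theta_2(\pi^2n_j+\Gamma)$. Define
\begin{equation}\label{T}
S_j=\frac{\nu_j}{\sqrt m}+\frac{\nu_1+\dots+\nu_j}{N},\qquad
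J_k(\theta,L)=\#\{j:S_j\le L\},\qquad
T_k(\theta,L)=\frac1N\sum_{j=1}^{J_k(\theta,L)}\coth\frac{\nu_j}{2N}.
\end{equation}
We call $T_k=T_k(\theta^*,L)$ the blind time of mode $k$. Roughly, $J_k$ aliased exponentials have to be cancelled to bring the others below $\epsilon$, and cancelling the $j$th one without amplifying the noise uses $\coth(\nu_j/2N)$ time steps.

From now on $\tau(\epsilon)$ is evaluated at $\theta_2^*$, and $\gamma=(\ee\log2)/2=0.942\ldots$

\begin{thm}\label{th1}
Fix $k\in\mathbb N^2$ and $\delta\in(0,\gamma)$.
\begin{enumerate}
\item[(1)] For every grid, $T_k\wedge1\le\tau(\epsilon)+o(1)$.
\item[(2)] If $\gcd(M_1,M_2)=1$, then $T_k\wedge1=\tau(\epsilon)\wedge1+o(1)$.
\item[(3)] Let $M_1=M_2$ and $N\ge L$. Then $T_k\to0$ if $m\ge(\log L)^{\gamma+\delta}$, and $T_k\to\infty$ if $m\le(\log L)^{\gamma-\delta}$.
\end{enumerate}
\end{thm}

We use the following conditions.
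\begin{description}
\item[{[A1]}] $\|A^{(1+\alpha)/2}X_0^*\|<\infty$.
\item[{[A2]}] $X_0^*\ne0$. In Model II, $X_0^*$ is not an eigenfunction of $A$.
\item[{[B1]}] $T_k\wedge1\to\tau_k$ for every $k$. In Model II, $\sup_k\tau_k<1$.
\item[{[B2]}] $\log(mN)=o(\epsilon^{-2})$ in Model I, and $\log(mN)=o(L)$ in Model II.
\end{description}
The limits in [B1] always exist along a subsequence. Conditions [A1] and [B2] are used only for the lower bound. The role of [B2] is to make the information in the covariance of the noise negligible.

Define $f_k(t)\in\RR^d$ by $h^\TT f_k(t)=(\LL_hu_t,v_k)=(u_t,\LL_h^\dagger v_k)$. Set
\begin{equation}\label{I}
I(h)=\sum_k\mu_k^\alpha\int_{\tau_k}^1(h^\TT f_k(t))^2\dd t,\qquad
V^{-1}=\inf\{I(h):h\in\RR^d,\ h_0=1\}.
\end{equation}
In Model I this reads
\begin{equation}\label{V1}
V^{-1}=\sum_k\mu_k^\alpha x_k^2\,\frac{\ee^{-2\lambda_k\tau_k}-\ee^{-2\lambda_k}}{2\lambda_k}.
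\end{equation}

\subsection{Estimation of the coefficients}
We first describe a filter. Let $w_1,\dots,w_J\in[0,1)$, not all zero, and put
\[
P(t)=\sum_{j=1}^J\frac{1-w_j^2}{|\ee^{\ii t}-w_j|^2},\qquad
B(w)=\prod_{j=1}^J\frac{w-w_j}{1-w_jw}.
\]
Let $n$ be the least integer with $n\ge P(0)$ and $n-J$ even. Define $\vartheta_r\in[0,\pi]$ by $\int_0^{\vartheta_r}(n-P(t))\dd t=2\pi r$, and set
\begin{equation}\label{p}
p(w)=\sum_{r=0}^np_rw^r=\prod_{j=1}^J\frac{w-w_j}{1-w_j}\prod_{r=1}^{(n-J)/2}\frac{w^2-2w\cos\vartheta_r+1}{2-2\cos\vartheta_r}.
\end{equation}
The filter of mode $k$ at the parameter $\theta$ is \eqref{p} for the list consisting of $\ee^{-\nu_j/N}$, $j\le J_k(\theta,L)+1$, and $\lceil N/\sqrt m\rceil$ copies of $0$.

Fix integers $K,K'$ and let $\mathcal K=\{1,\dots,K\}^2$. The estimator is computed in three steps.

\emph{Step 1.} With $\varphi_{q,k}=\sin(\pi qt)s_k$, let $\bar\theta$ minimize $\sum_{q\le K}\sum_{k\in\mathcal K}[X,(\pd_t+\LL_\theta^\dagger)\varphi_{q,k}]^2$ over the values $\theta\in\Theta$ allowed by the model. Put $\bar\tau_k=T_k(\bar\theta,L)\wedge1$.

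\emph{Step 2.} Let $\mathsf p_0,\mathsf p_1,\dots$ be the orthonormal polynomials of $L^2(0,1)$. Let $\chi:\RR\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define $\widehat f_k$, $\widehat\psi_k$ and a $d\times d$ matrix $\widehat{\mathbf D}$ by
\begin{gather*}
h^\TT\widehat f_k(t)=\sum_{q=0}^{K'}[X,\mathsf p_q\LL_h^\dagger v_k^{\bar\theta}]\,\mathsf p_q(t),\qquad
\widehat\psi_k(t)=\mu_k^\alpha\chi(K'(t-\bar\tau_k))\chi(K'(1-t))\widehat f_k(t),\\
\widehat{\mathbf D}h=\sum_{k\in\mathcal K}[X,\widehat\psi_k\LL_h^\dagger v_k^{\bar\theta}].
\end{gather*}

\emph{Step 3.} Using the filter of mode $k$ at $\theta$, of degree $n=n(k,\theta)$, set
\[
Y_{k,i}=\sum_{r=0}^np_r(X_{t_{i-n+r}},v_k^\theta)_M,\qquad
R(\theta)=\sum_{k\in\mathcal K}\sum_{i=n}^{N-1}\widehat\psi_k(t_i)\bigl(Y_{k,i+1}-\ee^{-\lambda_k^\theta/N}Y_{k,i}\bigr).
\]
Starting from $\bar\theta$, apply the map $\theta\mapsto\theta+\widehat{\mathbf D}^{-1}R(\theta)$ a total of $\lceil L\rceil+1$ times, and call the result $\widehat\theta$. If a step is undefined or leaves $\Theta$, put $\widehat\theta=\bar\theta$.

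\begin{thm}\label{th2}
Assume [A2], [B1] and, in Model I, $V<\infty$. If $K$ is large and $K'$ is large in terms of $K$, there is a matrix $\mathbf V_{K,K'}$ such that, under every local sequence,
\[
\epsilon^{-1}(\widehat\theta-\theta^\epsilon)\stackrel{d}{\to}N(0,\mathbf V_{K,K'}).
\]
Moreover, $\lim_{K\to\infty}\lim_{K'\to\infty}(\mathbf V_{K,K'})_{00}=V$.
\end{thm}

\begin{rmk}
(i) The values $\alpha,\mu_0$ enter the estimator only through the weights $\mu_k^\alpha$. With other positive weights, the same proof gives asymptotic normality at rate $\epsilon$.

(ii) By Proposition \ref{prop3} below, the known coefficients in Model I may be replaced by estimators with error $o_\PP(\epsilon)$. This is the situation in \cite{TKU}. The inverse variance obtained there is one term of \eqref{V1} with $\tau_k=0$.
\end{rmk}

\subsection{Efficiency and sharp thresholds}
Let $\ell:\RR\to[0,\infty)$ be bounded, continuous, even and nondecreasing on $[0,\infty)$. Define
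\[
\mathfrak R_\epsilon(r)=\inf_{\widetilde\theta_0}\sup_{(\theta,X_0)\in U_r}\EE_{\theta,X_0}\bigl[\ell(\epsilon^{-1}(\widetilde\theta_0-\theta_0))\bigr],
\]
where the infimum is over all estimators. Let $Z\sim N(0,1)$.

\begin{thm}\label{th3}
Assume [A1], [A2], [B1] and [B2]. Then
\[
\lim_{r\to0}\liminf_{\epsilon\to0}\mathfrak R_\epsilon(r)=\lim_{r\to0}\limsup_{\epsilon\to0}\mathfrak R_\epsilon(r)=\EE[\ell(\sqrt VZ)],
\]
where the right-hand side means $\sup\ell$ if $V=\infty$.
\end{thm}

We say that the rate $\epsilon$ is \emph{attainable} if some estimator of $\theta$ has error $O_\PP(\epsilon)$ under every local sequence. We say that it \emph{fails} if, for all $r,S>0$,
\[
\inf_{\widetilde\theta_0}\sup_{U_r}\PP_{\theta,X_0}(|\widetilde\theta_0-\theta_0|>S\epsilon)\to1 .
\]
Since Model I is a submodel of Model II, Theorems \ref{th1}--\ref{th3} give the following result.

\begin{cor}
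Assume [A1], [A2] and $\log(mN)=o(\epsilon^{-2})$. The following holds in both models.
\begin{enumerate}
\item[(1)] Let $\gcd(M_1,M_2)=1$ and $\tau(\epsilon)\to\tau\in[0,\infty]$. The rate $\epsilon$ is attainable if $\tau<1$ and fails if $\tau\ge1$.
\item[(2)] Let $M_1=M_2$, $N\ge L$ and $\delta\in(0,\gamma)$. The rate $\epsilon$ is attainable if $m\ge(\log L)^{\gamma+\delta}$ and fails if $m\le(\log L)^{\gamma-\delta}$.
\end{enumerate}
\end{cor}

\begin{rmk}
(i) On every grid, $m\gg\log\log(1/\epsilon)$ and $mN\gg\log(1/\epsilon)$ give $\tau_k=0$ for all $k$. Within [B2], further observations then do not reduce the asymptotic risk.

(ii) The rate fails on every fixed grid, for any $N$ with $\log N=o(\epsilon^{-2})$. Indeed, such a design is contained in one with a slowly growing square grid and $N\ge L$.

(iii) The obstruction is caused by the unknown initial value. If $X_0$ is known in Model I, one observation with $t>0$ and $u_t(y,z)\neq0$ gives the rate $\epsilon$. Sobolev smoothness does not remove the obstruction, since the perturbations in our lower bound tend to zero in every norm $\|A^\beta\cdot\|$.

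(iv) We do not determine the minimax rate beyond the threshold, nor the critical window for square grids.
\end{rmk}

\section{An example}\label{sec3}
Take Model I with the values simulated in \cite{TKU}: $\theta^*=(0,0.2,0.2,0.2)$ and $X_0^*=3e_{1,1}$. Then $\lambda=\lambda_{1,1}\approx4.05$ and $1/(2\pi\theta_2^*)\approx0.796$. On coprime grids with $N\ge L$ and $m\sim c\log L$, we have $\tau\approx0.796/c$. For $\tau<1$, the optimal variance is that of a fine grid multiplied by
\[
\frac{1-\ee^{-2\lambda}}{\ee^{-2\lambda\tau}-\ee^{-2\lambda}}.
\]
This factor is about $7.6$ at $\tau=1/4$ and about $58$ at $\tau=1/2$. These are values of the limiting formula. Since $\log L$ grows very slowly, they should not be read as finite-sample predictions.

\section{Proofs}\label{sec4}
We write $a\lesssim b$ if $a\le Cb$. The positive constants $c,C$ do not depend on $\epsilon$, and all statements are for small $\epsilon$. Lemmas \ref{filter}--\ref{sieve} are collected in Subsection \ref{aux}.

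\subsection{Proof of Theorem \ref{th1}}
Comparing lattice points with area gives
\begin{equation}\label{gauss}
\#\{\zeta\in\mathcal Z_k:|\zeta|^2\le x\}=\frac{\pi x}{4m}+O(1+\sqrt{x/m}).
\end{equation}
The $n_j$ are distinct integers and $n_1\gtrsim m$. Hence, uniformly in $\theta\in\Theta$,
\begin{equation}\label{nu}
\nu_j\gtrsim mj,\qquad|\nu_i-\nu_j|\gtrsim|i-j|,\qquad
\sum_{a\le\nu_j\le b}\frac1{\nu_j}\lesssim\frac{1+\log(b/a)}m.
\end{equation}
In particular, $J_k\lesssim L/\sqrt m$. We also use $1/x\le\coth x\le1+1/x$. The next two propositions are proved after the theorem.

\begin{prop}\label{prop1}
Let $\gcd(M_1,M_2)=1$ and fix $C_0>0$. Uniformly for $m\le x\le\ee^{C_0m}$,
\[
\#\{j:n_j\le x\}=(1+o(1))\frac{\pi x}{4m}+O(\sqrt{x/m}).
\]
\end{prop}

\begin{prop}\label{prop2}
Let $M_1=M_2=M$ and $H(x)=\sum_{n_j\le x}1/n_j$. Then $H(\exp(M^\beta))\to0$ if $\beta<2/\gamma$, and $H(\exp(M^\beta))\to\infty$ if $\beta>2/\gamma$.
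\end{prop}

Put $\rho=1/(4\pi\theta_2^*m)$, $a=2\rho\log L$, $b=\sqrt{2\rho L/N}$ and $J=J_k(\theta^*,L)$, so that $\tau(\epsilon)=a+b$. In (1) and (2), $\delta>0$ is arbitrarily small.

\emph{Proof of (1).} By \eqref{gauss}, $\nu_j\ge(1-\delta)j/\rho$ for $j\ge j_0(\delta)$. From $\sum_{j\le J}\nu_j\le NL$ we get $J/N\le b/(1-\delta)+o(1)$. From $J\le L$ we get $\sum_{j\le J}2/\nu_j\le a/(1-\delta)+o(1)$. Adding these bounds proves (1).

\emph{Proof of (2).} Both $T_k$ and $a+b$ are nondecreasing in $L$, and $a+b\to0$ at $L=1$. After decreasing $L$ we may therefore assume $a+b\le1$. Then $\log L\lesssim m$ and $N\gtrsim L/m$. Proposition \ref{prop1} gives $\nu_j\le(1+\delta)j/\rho$ for $j_0(\delta)\le j\le L$.

If $b\ge\delta$, let $j=\lfloor(1-\delta)bN\rfloor$. Then $j\le2\rho L/\delta$ and $S_j\le((1+\delta)(1-\delta)^2+o(1))L\le L$. So $J/N\ge b-2\delta$ in all cases.

If $a\ge\delta$, then $m\lesssim\log L$. For $j=\lfloor L/m^3\rfloor$ we have $\log j\sim\log L$, $\nu_j\lesssim L/m^2=o(N)$ and $S_j=o(L)$. Hence
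\[
T_k-\frac JN\ge\frac1N\sum_{i\le j}\Bigl(\coth\frac{\nu_i}{2N}-1\Bigr)=(1+o(1))\sum_{i\le j}\frac2{\nu_i}\ge a-2\delta .
\]
The bound $T_k-J/N\ge a-2\delta$ is trivial if $a<\delta$. Together with (1), this proves (2).

\emph{Proof of (3).} Since $N\ge L$, we have $J/N\to0$, and $n_j\le L$ implies $S_j=o(L)$. Also $\nu_J\le\sqrt mL$. By \eqref{nu}, $cH(L)\le T_k\le CH(L)+o(1)$, and Proposition \ref{prop2} applies. \qed

\subsubsection{Proof of Proposition \ref{prop1}}
Put $R=\sqrt{x/m}$. By \eqref{gauss}, it suffices to show that only $O(R)+o(R^2)$ points $\zeta\in\mathcal Z_k$ with $|\zeta|^2\le x$ have a partner $\zeta'\in\mathcal Z_k\setminus\{\zeta\}$ of the same modulus. For such a pair, write
\[
(\zeta+\zeta')/2=s_1+\ii s_2,\qquad(\zeta-\zeta')/2=M_1u+\ii M_2v .
\]
Then $s_i\equiv k_i\pmod{M_i}$ and $M_1us_1+M_2vs_2=0$. So $s_1,s_2,u,v$ are nonzero, $|u|,|v|\lesssim R$, $M_2\mid us_1$ and $M_1\mid vs_2$.

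\emph{Case 1: $R\le m^{1/7}$.} We have $\gcd(s_1,M_2)\gtrsim M_2/R$. Any two possible values $s_1,s_1'$ thus share a divisor of $M_2$ of size $\gtrsim M_2/R^2$. It divides the integer $(s_1-s_1')/M_1=O(R)$. As $R^3=o(M_2)$, we get $s_1=s_1'$. Likewise $s_2$ is unique, so there are $O(R)$ pairs.

\emph{Case 2: $R>m^{1/7}$ and $x\le m^8$.} Write $M_2=pq$ with $p\mid u$ and $q\mid s_1$. For each factorization there are $O((R/p)(1+R/q))$ choices of $(u,s_1)$. The divisor bound leaves $m^{o(1)}$ choices of $(v,s_2)$. The total is $m^{o(1)}(R+R^2/M_2)=o(R^2)$.

\emph{Case 3: $x>m^8$.} Write $s_1+\ii s_2=a_1b$, where $a_1\in\mathbb N$ and $b=b_1+\ii b_2$ has $\gcd(b_1,b_2)=1$. By orthogonality, $(\zeta-\zeta')/2=\ii a_2b$ with $a_2\in\mathbb Z$. Thus $\zeta=ab$ with $a=a_1+\ii a_2$, all four coordinates are nonzero, and
\begin{equation}\label{cong}
a_1b_1\equiv k_1,\quad a_2b_2\equiv0\pmod{M_1};\qquad
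a_1b_2\equiv k_2,\quad a_2b_1\equiv0\pmod{M_2}.
\end{equation}

Let $Y=x^{1/4}\wedge\exp(m^{3/4})$, and first suppose $|a|\wedge|b|\le Y$. Fix factorizations $M_i=p_iq_i$ with $p_1p_2\mid a_2$, $q_1\mid b_2$ and $q_2\mid b_1$. There are $m^{o(1)}$ of these. Given $a$ with $|a|\le Y$, the numbers $b_1$ and $b_2$ lie in $O(1)$ classes modulo $M_1q_2$ and $M_2q_1$, respectively. This leaves $O(x/(|a|^2mq_1q_2))$ values of $b$. Given $b$ with $|b|\le Y$, the number $a_1$ lies in $O(1)$ classes modulo $m$. This leaves $O(x/(|b|^2mp_1p_2))$ values of $a$. Since the coordinates are nonzero,
\[
\sum_{|a|\le Y}|a|^{-2}\lesssim\frac{\log Y}{p_1p_2},\qquad
\sum_{|b|\le Y}|b|^{-2}\lesssim\frac{\log Y}{q_1q_2}.
\]
The total is at most $m^{o(1)}x(\log Y)/m^2=o(x/m)$.

Now suppose $|a|,|b|>Y$, which forces $Y=\exp(m^{3/4})$. Let $\mathcal P$ be the set of primes $p\equiv1\pmod4$ in $(2m,\ee^{\sqrt m}]$, and define $\sigma$ and $\omega$ as in Lemma \ref{sieve}. Then $\sigma\sim\frac12\log m$. The conditions that $p$ and $p^2$ divide $|\zeta|^2$ have densities $(2p-1)/p^2$ and $O(p^{-2})$. The points under consideration are equidistributed modulo any product of two primes of $\mathcal P$, with relative error $O(x^{-1/3})$. Thus $\omega(\zeta)$ has mean $\sigma+O(1)$ and variance $O(\sigma)$. After discarding $o(x/m)$ points, we may assume that $\omega(\zeta)\le1.1\sigma$ and that no $p^2$ with $p\in\mathcal P$ divides $|\zeta|^2$. Then
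\[
1\le2^{1.1\sigma}2^{-\omega(a)}2^{-\omega(b)}.
\]
The system \eqref{cong} has at most $m^{2+o(1)}$ solutions modulo $m$. For each of them, apply Lemma \ref{sieve} with $y=1/2$ to the ranges $X<|a|\le2X$ and $|b|\le\sqrt x/X$. There are $O(\log x)=O(m)$ dyadic values of $X$. The number of remaining points is therefore at most
\[
2^{1.1\sigma}m^{3+o(1)}\frac{x}{m^4}\ee^{-\sigma}=o(x/m),
\]
because $2^{1.1}<\ee$. \qed

\subsubsection{Proof of Proposition \ref{prop2}}
We use two classical results. Shiu's theorem \cite{Shiu} implies that, for multiplicative $f$ with $0\le f(p^j)\le2$, for $q\le\sqrt X$ and $\gcd(a,q)=1$,
\begin{equation}\label{shiu}
\sum_{n\le X,\ n\equiv a\ (q)}f(n)\lesssim\frac{X}{\varphi(q)\log X}\exp\Bigl(\sum_{p\le X}\frac{f(p)}p\Bigr),
\end{equation}
where $\varphi$ is Euler's function. The Siegel--Walfisz theorem for $\mathbb Z[\ii]$ \cite{Mitsui} states that, for fixed $C_0$ and $q\le(\log X)^{C_0}$, each class in $G=(\mathbb Z[\ii]/q)^\times$ contains
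\begin{equation}\label{sw}
4\,\mathrm{Li}(X)/|G|+O(X(\log X)^{-C_0})
\end{equation}
Gaussian primes of norm at most $X$, with associates counted separately. Note that $2/\gamma=4/(\ee\log2)$.

\emph{The case $\beta<2/\gamma$.} By \eqref{nu}, $H(\ee^M)\lesssim1/M$. Consider a dyadic block $X<n_j\le2X$ with $M\le\log X\le M^\beta$. Let $\log P=\log X/(\log M)^2$, and let $\mathcal P$ consist of the primes $p\equiv1\pmod4$ in $(2M,P]$. Then $\sigma=\log\log X+O(\log\log M)$. Put $y=\ee/4\in(1/2,1)$ and $r=\log_2M$.

By Lemma \ref{sieve} with $q=2M$, the number of $n_j$ in the block with at most $r$ prime factors from $\mathcal P$ is at most
\begin{equation}\label{block}
y^{-r}XM^{-2+o(1)}(\log X)^{y-1}.
\end{equation}
For the others, define a multiplicative $f$ as follows. Let $f(p^j)=2y$ if $p\in\mathcal P$. Let $f(p^j)=0$ if $p\equiv3\pmod4$, $p>2M$ and $j$ is odd. Let $f(p^j)=1$ otherwise. The remaining $n_j$ are sums of two squares, so $f(n_j)\ge(2y)^r=My^r$. They also satisfy $n_j\equiv|k|^2\pmod M$. Dividing by the bounded number $\gcd(|k|^2,M)$ does not change $f$, so \eqref{shiu} applies. Since $\sum_{p\le2X}f(p)/p=y\sigma+O(\log\log M)$, we obtain the bound \eqref{block} again. Summing over the blocks gives
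\[
H(\exp(M^\beta))\le o(1)+y^{-r}M^{-2+\beta y+o(1)}=o(1)+M^{\beta\ee/4-1/\log2+o(1)}\to0 .
\]

\emph{The case $\beta>2/\gamma$.} Choose $\delta>0$ with $\beta-\delta>2/\gamma$. Put $x=\exp(M^\beta)$, $r=\lfloor\log_2M\rfloor$ and $q=2M$. Let $\mathcal P$ consist of the primes $p\equiv1\pmod 4$ in $(\exp(M^\delta),x^{1/(2r)}]$, so that $\sigma=\sum_{\mathcal P}2/p\sim(\beta-\delta)\log M$. Each such $p$ is the norm of eight Gaussian primes. Draw $\pi_1,\dots,\pi_r$ independently from these, giving a prime of norm $p$ the probability $1/(4\sigma p)$. By \eqref{sw} and partial summation, $\pi_i$ falls in each class of $G$ with probability $(1+o(1))/|G|$, uniformly. The same then holds for every nonempty product of distinct $\pi_i$, with any of the factors conjugated.

For $E\subset\{1,\dots,r\}$ let $\zeta_E=\prod_{i\in E}\bar\pi_i\prod_{i\notin E}\pi_i$. Let $\mathcal N$ count the sets $E$ with $\zeta_E\equiv1\pmod q$. Then $\EE\mathcal N\sim2^r/|G|$. If $E'$ is neither $E$ nor its complement, we can write $\zeta_E=ab$ and $\zeta_{E'}=a\bar b$ with independent nonempty products $a,b$. If both are congruent to $1$, then $b\equiv\bar b$. This allows at most $2q$ classes for $b$, and $b$ determines the class of $a$. Thus $\EE\mathcal N^2\lesssim2^r/|G|+4^rq/|G|^2$. Since $|G|\le4M^2$,
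\[
\PP(\mathcal N\ge1)\ge(\EE\mathcal N)^2/\EE\mathcal N^2\gtrsim1/M .
\]
On this event some $k\zeta_E$ lies in $\mathcal Z_k$, so $|k|^2\prod|\pi_i|^2$ is one of the $n_j\le x$. For each integer $n$, we have $\PP(\prod|\pi_i|^2=n)\le r!(2/\sigma)^r/n$. By Stirling's formula,
\[
H(x)\gtrsim\frac{(\sigma/2)^r}{r!\,M}=M^{o(1)}\Bigl(\frac{\ee(\beta-\delta)\log2}4\Bigr)^r\to\infty .
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{th2}}
Write $(\theta,X_0)$ for the local sequence, and put $\bar u_t=\ee^{-tA_\theta}X_0$ and $\bar x_l=(X_0,v_l^\theta)$. Then $(\bar x_l)\to(x_l)$ in $\ell^1$, so $\bar u\to u$ uniformly. Also $\EE[\Xi_t(y,z)^2]\lesssim\sum_l|l|^{-2-2\alpha}<\infty$. Hence $[X,\varphi]\to\int_0^1(u_t,\varphi_t)\dd t$ in probability, uniformly over compact sets of continuous functions $\varphi$.

By Green's formula, the contrast of Step 1 at $\theta'$ converges uniformly to
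\[
\sum_{q\le K}\sum_{k\in\mathcal K}\Bigl(\int_0^1(\LL_{\theta'-\theta^*}u_t,\varphi_{q,k})\dd t\Bigr)^2 .
\]
For large $K$ this quadratic form in $\theta'-\theta^*\in\RR^d$ is positive definite, by Lemma \ref{ident}-(1). So $\bar\theta\to\theta^*$, and $\bar\tau_k\to\tau_k$ by Lemma \ref{stable}. It follows that $\widehat\psi_k$ converges in probability, with all derivatives, to
\[
\psi_k(t)=\mu_k^\alpha\chi(K'(t-\tau_k))\chi(K'(1-t))\,\Pi f_k(t),
\]
where $\Pi$ is the projection onto polynomials of degree at most $K'$. Define
\[
\mathbf D=\sum_{k\in\mathcal K}\int_0^1\psi_kf_k^\TT\dd t,\qquad
\mathbf\Omega=\sum_{k\in\mathcal K}\mu_k^{-\alpha}\int_0^1\psi_k\psi_k^\TT\dd t,\qquad
\mathbf I_K=\sum_{k\in\mathcal K}\mu_k^\alpha\int_{\tau_k}^1f_kf_k^\TT\dd t .
\]
Then $\widehat{\mathbf D}\to\mathbf D$ in probability, and $\mathbf D,\mathbf\Omega\to\mathbf I_K$ as $K'\to\infty$. We have $I(h)>0$ for $h\ne0$, by assumption in Model I and by Lemma \ref{ident}-(1) in Model II. Thus $\mathbf I_K$ and $\mathbf D$ are invertible for large $K$ and $K'$.

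\begin{prop}\label{prop3}
Let $\varrho_\epsilon\to0$ and $\mathbf Z=\sum_{k\in\mathcal K}\mu_k^{-\alpha/2}\int_0^1\psi_k\dd W_k$. Uniformly in $\theta'\in\RR^4$ with $|\theta'-\theta|\le\varrho_\epsilon$,
\[
R(\theta')=\sum_{k\in\mathcal K}\int_0^1\psi_k(t)(\LL_{\theta-\theta'}u_t,v_k)\dd t+\epsilon\mathbf Z+o_\PP(1)(|\theta'-\theta|+\epsilon).
\]
\end{prop}

Choose $\varrho_\epsilon\to0$ with $\varrho_\epsilon/\epsilon\to\infty$ and $\PP(|\bar\theta-\theta|\le\varrho_\epsilon)\to1$. Let $\Delta_j$ be the error after $j$ iterations. As long as $|\Delta_j|\le\varrho_\epsilon$, the proposition gives
\[
\Delta_{j+1}=\epsilon\mathbf D^{-1}\mathbf Z+o_\PP(1)(|\Delta_j|+\epsilon)
\]
uniformly in $j$. With probability tending to one, the iterates therefore stay in this ball and satisfy $|\Delta_{j+1}|\le|\Delta_j|/3+\epsilon(|\mathbf D^{-1}\mathbf Z|+1)$. Hence $\Delta_{\lceil L\rceil}=O_\PP(\epsilon)$, and the last step yields $\epsilon^{-1}(\widehat\theta-\theta)=\mathbf D^{-1}\mathbf Z+o_\PP(1)$. This proves the limit law, with $\mathbf V_{K,K'}=\mathbf D^{-1}\mathbf\Omega(\mathbf D^{-1})^\TT\to\mathbf I_K^{-1}$ as $K'\to\infty$.

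Finally, $1/(\mathbf I_K^{-1})_{00}=\min_{h_0=1}h^\TT\mathbf I_Kh$ increases to a limit $I_*\le V^{-1}$. If $I_*<\infty$, the minimizers are bounded, and any limit point $h$ has $I(h)\le I_*$. So $I_*=V^{-1}$. \qed

\subsubsection{Proof of Proposition \ref{prop3}}
We treat one $k\in\mathcal K$ and one coordinate of $\widehat\psi_k$. If $\tau_k=1$, then $\widehat\psi_k=\psi_k=0$ with probability tending to one. So let $\tau_k<1$. All estimates below are uniform in $\theta'$ and hold with probability tending to one.

Let $p,n,B$ belong to the filter of mode $k$ at $\theta'$. Since $(1+w)/(1-w)=\coth(\nu/2N)$ for $w=\ee^{-\nu/N}$, Lemma \ref{stable} gives $n/N\to\tau_k$. Hence $\widehat\psi_k$ vanishes on $[0,n/N]$. The $k$th term of $R(\theta')$ equals $\sum_{i=0}^Nc_i(X_{t_i},v_k^{\theta'})_M$, where
\[
\mathcal C(w)=\sum_ic_iw^i=\Bigl(\sum_{i\ge n}\widehat\psi_k(t_i)w^{i-n}\Bigr)p(w)\bigl(w-\ee^{-\lambda_k^{\theta'}/N}\bigr).
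\]
Let $|\omega|\le\pi N$. Summation by parts gives $|N^{-1}\sum_i\widehat\psi_k(t_i)\ee^{\ii\omega t_i}|\lesssim(1+|\omega|)^{-5}$. By Lemma \ref{filter},
\[
|\mathcal C(\ee^{\ii\omega/N})|\lesssim(1+|\omega|)^{-2},\qquad
\mathcal C(\ee^{\ii\omega/N})\to(\ii\omega+\lambda_k)\int\psi_k\ee^{\ii\omega t}\dd t=\int\phi\,\ee^{\ii\omega t}\dd t,
\]
where $\phi=-\psi_k'+\lambda_k\psi_k$. Parseval's identity with dominated convergence, and the maximum principle for $\mathcal C/B$, now give
\begin{equation}\label{kernel}
\frac1N\sum_i|Nc_i-\phi(t_i)|^2\to0,\qquad|\mathcal C(w)|\lesssim|B(w)|\quad(|w|\le1).
\end{equation}

\emph{The noise.} We have $[\Xi,\Xi]=O_\PP(1)$. By \eqref{kernel} and the Schwarz inequality,
\[
\sum_ic_i(\Xi_{t_i},v_k^{\theta'})_M=\frac1N\sum_i\phi(t_i)(\Xi_{t_i},v_k^\theta)_M+o_\PP(1).
\]
The variance of $(\Xi_t,v_k^\theta)_M-\xi_k(t)$ is bounded by a constant times the sum of $|l|^{-2-2\alpha}$ over the aliases, which tends to zero. So the expression equals
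\[
\int_0^1\phi\,\xi_k\dd t+o_\PP(1)=\mu_k^{-\alpha/2}\int_0^1\psi_k\dd W_k+o_\PP(1).
\]

\emph{The mean.} Put $F(\lambda)=\mathcal C(\ee^{-\lambda/N})$ and $h=\theta'-\theta$. Then
\begin{equation}\label{three}
\sum_ic_i(\bar u_{t_i},v_k^{\theta'})_M=\bar x_kF(\lambda_k^\theta)+\sum_ic_i(\bar u_{t_i},v_k^{\theta'}-v_k^\theta)_M+\sum_{l\ \rm alias}\pm\bar x_lF(\lambda_l^\theta).
\end{equation}
We begin with the last sum. Let $J=J_k(\theta',L)$ and evaluate $\nu_j,S_j$ at $\theta'$. We have $F(\nu_j)=0$ for $j\le J+1$. Also $(w_j-w)/(1-w_jw)\le w_j$ for $0\le w\le w_j$. Hence \eqref{kernel} gives, for $\nu\ge\nu_{J+1}$,
\[
|F(\nu)|\lesssim\ee^{-\nu/\sqrt m}\prod_{j\le J+1}\ee^{-\nu_j/N}\le\ee^{-S_{J+1}}\le\epsilon .
\]
So $|F(\lambda_l^{\theta'})|\lesssim\epsilon$ for every alias. The function $F$ is bounded on the right half-plane, so Cauchy's estimate gives $|F'(\lambda)|\lesssim1/\lambda$ for $\lambda>0$. Since $|\log(\lambda_l^\theta/\lambda_l^{\theta'})|\lesssim|h|$, we get $|F(\lambda_l^\theta)|\lesssim\epsilon+|h|$. The sum of $|\bar x_l|$ over the aliases tends to zero, so the last sum in \eqref{three} is $o(\epsilon+|h|)$.

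Let a dot denote the derivative at $\theta^*$ in the direction $h$. By $F(\lambda_k^{\theta'})=0$ and \eqref{kernel}, the first two terms of \eqref{three} equal, up to $o_\PP(|h|)$,
\[
\int_0^1\phi\,\bigl\{\dot\lambda_kt(u_t,v_k)+(u_t,\dot v_k)\bigr\}\dd t
=\int_0^1\psi_k\bigl\{\dot\lambda_k(u_t,v_k)+((\LL_{\theta^*}+\lambda_k)u_t,\dot v_k)\bigr\}\dd t .
\]
For fixed $t>0$, the identity $((\LL_\vartheta+\lambda_k^\vartheta)u_t,v_k^\vartheta)=0$ holds for every parameter $\vartheta$. Differentiating it shows that the last bracket is $-(\LL_hu_t,v_k)$. \qed

\subsection{Proof of Theorem \ref{th3}}
Theorem \ref{th2} holds along every local sequence, so it gives the upper bound when $V<\infty$. For $V=\infty$ the upper bound is trivial.

For the lower bound, fix $h\in\RR^d$ with $h_0=1$ and $I(h)<\infty$, and fix $I'>I(h)$. Abbreviate $h^\TT f_l$ to $f_l$. By Lemma \ref{ident}-(2), $\sum_l\mu_l^\alpha\int_0^1f_l^2\dd t<\infty$. The weak form of the equation gives
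\[
\dot u_t:=\pd_s\,\ee^{-tA_{\theta^*+sh}}X_0^*\big|_{s=0}=\sum_le_l\int_0^t\ee^{-\lambda_l(t-r)}f_l(r)\dd r .
\]
Let $\Sigma_\theta$ be the covariance matrix of $\Xi$ at the observation points with $i\ge1$. If a function $\varphi$ has the vector of values $\boldsymbol\varphi$ at these points, write $|\varphi|_*=|\Sigma_{\theta^*}^{-1/2}\boldsymbol\varphi|$. The Schwarz inequality, applied to each linear functional of the data, shows that
\begin{equation}\label{cm}
\Bigl|\sum_le_l\int_0^t\ee^{-\lambda_l(t-r)}b_l(r)\dd r\Bigr|_*^2\le\sum_l\mu_l^\alpha\int_0^1b_l^2\dd t .
\end{equation}
The modes with $l_1<M_1$ and $l_2<M_2$ form an orthogonal basis on the grid, up to a bounded weight. Each is an AR(1) sequence with innovation variance $\gtrsim m^{-\alpha}/(m+N)$. So the least eigenvalue of $\Sigma_\theta$ is at least $(mN)^{-C}$ near $\theta^*$. Consequently,
\begin{equation}\label{crude}
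|\varphi|_*\le(mN)^C|\boldsymbol\varphi|_\infty,\qquad
\|N(0,\Sigma_\theta)-N(0,\Sigma')\|_{\rm TV}\le(mN)^C\max_{i,j}|(\Sigma_\theta-\Sigma')_{ij}|,
\end{equation}
where the second bound follows from Pinsker's inequality.

\begin{prop}\label{prop4}
There are $\delta>0$ and finite linear combinations $g=g_\epsilon$ of the $e_l$ that vanish on the grid and satisfy
\[
\limsup|\dot u+\ee^{-tA}g|_*^2<I',\qquad\epsilon\|A^\beta g\|=O(\epsilon^{\delta/2})\quad\text{for every }\beta\ge0 .
\]
\end{prop}

Fix $r,S>0$. For $|s|\le S$, let $\PP_s$ be the law of the data under $(\theta^*+\epsilon sh,X_0^*+\epsilon sg)$. These parameters lie in $U_r$ for small $\epsilon$, and the data at time $0$ do not depend on $s$. We claim that, uniformly in $s$, $\PP_s$ is within $o(1)$ in total variation of the Gaussian law with mean $u+\epsilon s(\dot u+\ee^{-tA}g)$ and covariance $\epsilon^2\Sigma_{\theta^*}$. Let $\epsilon\varphi$ denote the difference of the two means.

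In Model II, termwise differentiation shows that the entries of $\Sigma_\theta$ are uniformly Lipschitz in $\theta$. It also shows that the first two $\theta$-derivatives of $\ee^{-tA_\theta}f(y,z)$ are $O(N^3\|f\|)$ for $t\ge1/N$. Hence $|\boldsymbol\varphi|_\infty\lesssim N^3\epsilon(1+\|g\|)$. The claim follows from \eqref{crude} and [B2].

In Model I, the mean under $\PP_s$ is $\ee^{\epsilon st}(u_t+\epsilon s\,\ee^{-tA}g)$. Thus $\varphi_0=0$ and
\[
(\pd_t+A)\varphi=s(\ee^{\epsilon st}-1)u_t+\epsilon s^2\ee^{\epsilon st}\ee^{-tA}g,
\]
so $|\varphi|_*\to0$ by \eqref{cm}. To compare the covariances, delete the modes with $\lambda_l>\Lambda=(mN)^{C_1}$ from both noises. The entries change by $O(\Lambda^{-\alpha})$, which is negligible by \eqref{crude} for large $C_1$. By Girsanov's theorem, the relative entropy between the two remaining finite Ornstein--Uhlenbeck systems is at most $C\epsilon^2\sum_{\lambda_l\le\Lambda}\lambda_l^{-1}\lesssim\epsilon^2\log(mN)\to0$. This proves the claim.

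The approximating family is a Gaussian shift in $s$ with information at most $I'$. Therefore $\liminf\mathfrak R_\epsilon(r)$ is at least the minimax risk for $s\in[-S,S]$ based on one $N(s,1/I')$ observation. As $S\to\infty$, this risk tends to $\EE[\ell(Z/\sqrt{I'})]$ \cite[Chapter 8]{vdV}. Letting $I'\downarrow I(h)$ and optimizing over $h$ completes the proof. \qed

\subsubsection{Proof of Proposition \ref{prop4}}
Choose a finite set $\mathcal K$ and $\delta\in(0,1/2)$ such that, with $\sigma_k=(\tau_k-5\delta)_+$,
\begin{equation}\label{choice}
\sum_{k\in\mathcal K}\mu_k^\alpha\int_{\sigma_k}^1f_k^2\dd t+\sum_{k\notin\mathcal K}\mu_k^\alpha\int_0^1f_k^2\dd t<I'.
\end{equation}
We take $g=\sum_{k\in\mathcal K}g_k$, with $g_k=0$ if $\sigma_k=0$. Let $\sigma_k>0$. Every term of the sum $T_k$ is $o(1)$. By Lemma \ref{stable} we can thus choose $J\le J_k(\theta^*,(1-\delta)L)$ with $N^{-1}\sum_{j\le J}\coth(\nu_j/2N)\to\sigma_k$. Put $w_j=\ee^{-\nu_j/N}$ and $w_0=\ee^{-\lambda_k/N}$, and let $B$ be the Blaschke product with zeros $w_1,\dots,w_J$.

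\emph{Construction.} Define $F\in\ell^2(\mathbb N\cup\{0\})$ by
\[
F_i=N\int_{t_i}^{t_{i+1}}\ee^{-\lambda_k(t_{i+1}-r)}f_k(r)\dd r\quad(i<N),\qquad F_i=0\quad(i\ge N).
\]
Let $G_i=\sum_{j\le J}b_jw_j^i$ be its orthogonal projection onto the span of the sequences $(w_j^i)_{i\geq0}$. Identify $\ell^2$ with the Hardy space $H^2$. The orthogonal complement of this span is $BH^2$, so $\|F-G\|=\|P_+(\bar BF)\|$, where $P_+$ is the projection onto $H^2$. We claim that
\begin{equation}\label{delay}
\frac1N\|F-G\|^2\to\int_{\sigma_k}^1f_k^2\dd t .
\end{equation}
The map $f_k\mapsto N^{-1/2}(F-G)$ is a linear contraction on $L^2(0,1)$, so it suffices to check this for $f_k\in C_c^\infty(0,1)$. In that case $F_i=f_k(t_i)+O(1/N)$. Lemma \ref{filter} gives $B(\ee^{\ii\omega/N})\to\ee^{\ii\omega\sigma_k}$. By Parseval's identity and dominated convergence, the Fourier coefficients of $\bar BF$ are $f_k(t_i+\sigma_k)$, $i\in\mathbb Z$, up to an error of $\ell^2$-norm $o(\sqrt N)$. This gives \eqref{delay}.

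Choose an alias $l(j)$ with eigenvalue $\nu_j$, and the sign for which $\pm e_{l(j)}=e_k$ on the grid. Set
\[
g_k=\sum_{j\le J}\frac{b_j}{N(w_0-w_j)}(\pm e_{l(j)}-e_k).
\]
On the grid, $\ee^{-tA}g_k=a(t)e_k$, where $a(0)=0$ and $N(a(t_{i+1})-w_0a(t_i))=-G_i$. At the observation points, adding $\ee^{-tA}g_k$ to $\dot u$ therefore has the same effect as replacing $f_k$ by the step function equal to
\[
\frac{\lambda_k/N}{1-w_0}(F_i-G_i)\quad\text{on }[t_i,t_{i+1}).
\]
The first assertion now follows from \eqref{cm}, \eqref{choice} and \eqref{delay}.

\emph{Size.} Let $B_j$ be $B$ without its $j$th factor. The function $B_j(w)/(1-w_jw)$ has norm $(1-w_j^2)^{-1/2}$, and its inner product with $G$ is $b_jB_j(w_j)/(1-w_j^2)$. Hence
\[
|b_j|\,|B_j(w_j)|\le\|F\|(1-w_j^2)^{1/2}\lesssim\sqrt{\nu_j}.
\]
By concavity of $1-\ee^{-x}$ and \eqref{nu},
\[
\frac{|w_i-w_j|}{1-w_iw_j}\ge w_i\frac{|\nu_i-\nu_j|}{\nu_i+\nu_j}\ge w_i\frac{c|i-j|}{\nu_J}.
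\]
Since $\prod_iw_i\ge\ee^{-(1-\delta)L}$ and $(j-1)!(J-j)!\ge(J-1)!/2^{J-1}$, we obtain
\[
|B_j(w_j)|\ge\epsilon^{1-\delta}(cJ/\nu_J)^J .
\]
Now $J\lesssim\nu_J/m$ and $\nu_J\le\sqrt mL$, so $J\log(\nu_J/(cJ))\lesssim L(\log m)/\sqrt m=o(L)$. The same two inequalities give $m\lesssim L^2$ and $\nu_J\lesssim L^2$. Finally, $N(w_0-w_j)\ge1$. Therefore $\epsilon\|A^\beta g_k\|\le\epsilon^{\delta-o(1)}$ for every $\beta$. \qed

\subsection{Auxiliary results}\label{aux}

\begin{lem}\label{filter}
The polynomial \eqref{p} satisfies $|p(\ee^{\ii\omega})|\le C(1+n|\omega|)^2$ for $|\omega|\le\pi$, with an absolute constant $C$. If $N\min_j(1-w_j)\to\infty$ and $P(0)/N\to\tau<\infty$, then $p(\ee^{\ii\omega/N})$ and $B(\ee^{\ii\omega/N})$ both tend to $\ee^{\ii\omega\tau}$ for every $\omega\in\RR$.
\end{lem}
\begin{proof}
As $P(t)\le P(0)\le n$, the measure $\dd\varsigma=(2\pi)^{-1}(n-P(t))\dd t$ on $(0,\pi)$ is positive. It gives mass one to each $(\vartheta_{r-1},\vartheta_r)$, and the last $\vartheta_r$ is $\pi$. Fix $\omega\in(0,\pi)$ different from all $\vartheta_r$, and put
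\[
\Phi(t)=\log\Bigl|\frac{\cos\omega-\cos t}{1-\cos t}\Bigr|=\log\Bigl|1-\frac{\sin^2(\omega/2)}{\sin^2(t/2)}\Bigr| .
\]
The Poisson integral of $t\mapsto\log|\ee^{\ii\omega}-\ee^{\ii t}|$ at a point $w$ is $\log|\ee^{\ii\omega}-w|$. It follows that $\int\Phi\,\dd\varsigma=-\sum_j\log(|\ee^{\ii\omega}-w_j|/(1-w_j))$, and so
\[
\log|p(\ee^{\ii\omega})|=\sum_{r\ge1}\Phi(\vartheta_r)-\int\Phi\,\dd\varsigma .
\]
The function $\Phi$ decreases on $(0,\omega)$. On $(\omega,\pi]$ it increases and is negative. Bound $\Phi(\vartheta_r)$ by the integral over the interval to its left if $\vartheta_r<\omega$, and over the interval to its right if $\omega<\vartheta_r<\pi$. Only the interval $E$ containing $\omega$ is unused, so $\log|p(\ee^{\ii\omega})|\le-\int_E\Phi\,\dd\varsigma$. Since $\sin\frac{t+\omega}2\ge|\sin\frac{t-\omega}2|\ge|t-\omega|/\pi$,
\[
-\Phi(t)\le C+2\log(1+n\omega)+2\log^+\frac1{n|t-\omega|}.
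\]
The first assertion follows from $\varsigma(E)=1$ and $\dd\varsigma\le n\,\dd t$.

Under the further assumptions, $P(t/N)/P(0)\to1$ locally uniformly in $t$. As $\arg B(\ee^{\ii t})=\int_0^tP$, this gives the limit of $B$. It also gives $\varsigma((0,t/N))\to0$ for each $t$, that is, $N\vartheta_1\to\infty$. Together with $\vartheta_r\ge2\pi r/n$ and $\sum_j(1-w_j)^{-1}\le n$, this shows $\sum_a|1-a|^{-2}=o(N^2)$, where $a$ runs over the zeros of $p$. Moreover, $\sum_a(1-a)^{-1}=(P(0)+n)/2$. For $w=\ee^{\ii\omega/N}$ we conclude that
\[
\log p(w)=\sum_a\log\Bigl(1+\frac{w-1}{1-a}\Bigr)=(w-1)\frac{P(0)+n}2+o(1)\to\ii\omega\tau .\qedhere
\]
\end{proof}

\begin{lem}\label{stable}
For $\delta\in(0,1/2)$, uniformly in $\theta\in\Theta$,
\[
T_k(\theta,L)\wedge1\le T_k(\theta,(1-\delta)L)+4\delta+o(1).
\]
Under [B1], $T_k(\theta^\epsilon,L)\wedge1\to\tau_k$ whenever $\theta^\epsilon\to\theta^*$.
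\end{lem}
\begin{proof}
Let $j=J_k(\theta,(1-\delta)L)+1$ and $J=J_k(\theta,L)$. We may assume $j\le J$ and $j\le N$. Then $L/2\le S_j\le2\nu_j$ and $(J-j)\nu_j/N\le S_J-S_j\le\delta L$. So $(J-j)/N\le4\delta$ and $\nu_J/\nu_j\le4\sqrt m$. By \eqref{nu}, the terms $j,\dots,J$ contribute at most $4\delta+1/N+C(\log m)/m$ to $T_k(\theta,L)$.

If $\theta'$ and $\theta$ are close enough, then $(1-\delta)\nu_i(\theta')\le\nu_i(\theta)$ for all $i$. Since $x\coth x$ increases, $T_k(\theta',L)\ge(1-\delta)T_k(\theta,(1-\delta)L)$. Apply this to $\theta^\epsilon$ and $\theta^*$ in both orders, and let $\delta\to0$.
\end{proof}

\begin{lem}\label{ident}
Assume [A2] and let $h\in\RR^d$.
\begin{enumerate}
\item[(1)] If $\LL_hu_t=0$ for all $t$ in an open interval, then $h=0$.
\item[(2)] Under [A1] and [B1], $I(h)<\infty$ implies $\sum_k\mu_k^\alpha\int_0^1(h^\TT f_k)^2\dd t<\infty$.
\end{enumerate}
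\end{lem}
\begin{proof}
Both statements are immediate in Model I, so consider Model II.

(1) By uniqueness of Dirichlet series, $\LL_h$ annihilates the component $u^\lambda$ of $X_0^*$ in each eigenspace. So does $\LL_h-(h_3/\theta_2^*)(\LL_{\theta^*}+\lambda)$, which has order at most one. If $u^\lambda\ne0$, this operator is zero, as one sees by integrating along lines from the boundary. By [A2] this happens for two values of $\lambda$. Hence $h_3=0$, and then $h=0$.

(2) Put $\widetilde u_t=\sum_lx_l\ee^{-\lambda_lt}s_l$. For constants $c_0,c_1$ and $b\in\RR^2$ depending on $h$,
\[
h^\TT f_k(t)=(c_0+c_1\lambda_k)x_k\ee^{-\lambda_kt}+(b\cdot\nabla\widetilde u_t,s_k).
\]
The first term gives a finite sum by [A1]. If $\alpha<1/2$, so does the second. Indeed, in this range $\sum_k\mu_k^\alpha(\varphi,s_k)^2\asymp\|\varphi\|_{H^\alpha(D)}^2$ without any boundary condition, and $\|\widetilde u_t\|_{H^{1+\alpha}(D)}$ is bounded by [A1].

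Let $\alpha\ge1/2$. We show that $b=0$. Fix $t>0$ and $k_2$, and put $\varphi(y)=\int_0^1b\cdot\nabla\widetilde u_t(y,z)\sin(\pi k_2z)\dd z$. Integration by parts gives
\[
(b\cdot\nabla\widetilde u_t,s_k)=\frac{2}{\pi k_1}\bigl(\varphi(0)-(-1)^{k_1}\varphi(1)\bigr)+O(k_1^{-2}).
\]
Thus $I(h)<\infty$ forces $\varphi(0)=\pi b_1\sum_{l_1}l_1x_{l_1,k_2}\ee^{-\lambda_{l_1,k_2}t}=0$ for every $k_2$ and almost every $t\in(\sup_k\tau_k,1)$. Since $X_0^*\ne0$, we get $b_1=0$. In the same way, $b_2=0$.
\end{proof}

The last lemma is a form of Brun's pure sieve.

\begin{lem}\label{sieve}
Let $P\ge3$ and $q\le P$. Let $\mathcal P$ be a set of primes $p\le P$ with $p\equiv1\pmod4$ and $p\nmid q$. Put $\sigma=\sum_{p\in\mathcal P}2/p$, and let $\omega(\zeta)$ be the number of $p\in\mathcal P$ dividing $|\zeta|^2$. For $y\in[0,1]$, $X\ge P^{13\sigma+8}$ and $\zeta_0\in\mathbb Z[\ii]$,
\[
\sum_{\zeta\equiv\zeta_0\ (q),\ |\zeta|\le X}y^{\omega(\zeta)}\lesssim\frac{X^2}{q^2}\,\ee^{-(1-y)\sigma}.
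\]
\end{lem}
\begin{proof}
Take an even $r\in[4\sigma,4\sigma+2]$. By Taylor's formula, $y^\omega\le\sum_{j\le r}\binom\omega j(y-1)^j$. We sum this over the given class in the square $[-X,X]^2$. Let $n$ be a product of at most $r$ distinct primes of $\mathcal P$. The number of points for which $n$ divides $|\zeta|^2$ is $4X^2q^{-2}\prod_{p\mid n}(2p-1)/p^2+O(n^2X)$. The sum is therefore at most
\[
\frac{4X^2}{q^2}\Bigl\{\prod_{p\in\mathcal P}\Bigl(1-(1-y)\frac{2p-1}{p^2}\Bigr)+\sum_{j>r}\frac{\sigma^j}{j!}\Bigr\}+O(XP^{3r}).
\]
The product is $O(\ee^{-(1-y)\sigma})$, the tail is at most $\ee^{\ee\sigma-r}\le\ee^{-\sigma}$, and $XP^{3r}\le X^2q^{-2}\ee^{-\sigma}$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ATW} R. Altmeyer, A. Tiepner and M. Wahl. Optimal parameter estimation for linear SPDEs from multiple measurements. arXiv:2211.02496.
\bibitem{BT} M. Bibinger and M. Trabs. Volatility estimation for stochastic PDEs using high-frequency observations. \emph{Stochastic Process. Appl.} 130 (2020).
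\bibitem{ER} P. Erd\H os and A. R\'enyi. Probabilistic methods in group theory. \emph{J. Analyse Math.} 14 (1965).
\bibitem{FR} H. O. Fattorini and D. L. Russell. Exact controllability theorems for linear parabolic equations in one space dimension. \emph{Arch. Rational Mech. Anal.} 43 (1971).
\bibitem{GS} B. Green and K. Soundararajan. Covering integers by $x^2+dy^2$. arXiv:2401.04817.
\bibitem{HT} F. Hildebrandt and M. Trabs. Parameter estimation for SPDEs based on discrete observations in time and space. \emph{Electron. J. Stat.} 15 (2021).
\bibitem{HR} M. Huebner and B. L. Rozovskii. On asymptotic properties of maximum likelihood estimators for parabolic stochastic PDE's. \emph{Probab. Theory Related Fields} 103 (1995).
\bibitem{IK} I. A. Ibragimov and R. Z. Khasminskii. Estimation problems for coefficients of stochastic partial differential equations, Part I. \emph{Theory Probab. Appl.} 43 (1999).
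\bibitem{KU} Y. Kaino and M. Uchida. Adaptive estimator for a parabolic linear SPDE with a small noise. arXiv:2008.05353.
\bibitem{KBG} R. Katz, D. Batenkov and G. Giordano. Separation-free exponential fitting with structured noise, with applications to inverse problems in parabolic PDEs. arXiv:2512.14301.
\bibitem{KL} K. Koike and V. Laheurte. Uniform null-controllability times for the Coron--Guerrero problems are $2$ and $2+2\sqrt2$. arXiv:2609.35355.
\bibitem{Koosis} P. Koosis. \emph{The Logarithmic Integral II}. Cambridge University Press, 1992.
\bibitem{Mitsui} T. Mitsui. Generalized prime number theorem. \emph{Japan. J. Math.} 26 (1956).
\bibitem{PR} G. Pasemann and M. Rei\ss. Information bounds for inference in stochastic evolution equations observed under noise. arXiv:2505.14051.
\bibitem{PO} L. I. Piterbarg and A. G. Ostrovskii. \emph{Advection and Diffusion in Random Media}. Kluwer, 1997.
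\bibitem{Shiu} P. Shiu. A Brun--Titchmarsh theorem for multiplicative functions. \emph{J. Reine Angew. Math.} 313 (1980).
\bibitem{TKUa} Y. Tonaki, Y. Kaino and M. Uchida. Parameter estimation for a linear parabolic SPDE model in two space dimensions with a small noise. arXiv:2206.10363.
\bibitem{TKU} Y. Tonaki, Y. Kaino and M. Uchida. Small dispersion asymptotics for an SPDE in two space dimensions using triple increments. arXiv:2408.02224.
\bibitem{TKUc} Y. Tonaki, Y. Kaino and M. Uchida. Small noise asymptotics for linear parabolic SPDEs in two space dimensions with unknown damping factors. arXiv:2609.11162.
\bibitem{vdV} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\end{thebibliography}
\end{document}
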